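# Learning in Games with Lossy Feedback: Exactly How Much Loss Can Be Tolerated

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent online learning when gradient feedback can be lost. Zhou, Mertikopoulos, Athey, Bambos, Glynn and Ye proved almost sure convergence to the Nash set in variationally stable games when losses are i.i.d. in time with known probabilities. We replace this assumption by a necessary and sufficient condition. For three or more agents, equilibrium can be learned under a class of loss patterns if and only if time can be cut into finite blocks such that every pattern in the class delivers feedback in all but finitely many blocks. If so, one gradient algorithm, with suitable step sizes, converges almost surely to a single Nash equilibrium. It does so under adaptive adversarial loss and unbounded noise, in a class containing all variationally stable and all monotone games. If not, every learning rule fails in some strongly monotone game, even with exact gradients, unlimited memory and shared randomness. For example, feedback of positive lower density suffices, while feedback of upper density one does not.

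## 1 Introduction

In multi-agent online learning, agents repeatedly play a game that they do not know, and each adjusts its action using the gradient of its own reward. When gradients travel over an unreliable channel, some agents keep adapting while others receive nothing. Long alternating outages turn gradient play into best-response dynamics, which can cycle even in strongly monotone games.

Zhou et al. [20] showed that random loss can be repaired. Suppose the set of informed agents is drawn i.i.d. over time, and agent $i$ divides each received gradient by its known reception probability $p_i$. Their main result (Theorem 4.3 there) is that play then approaches the Nash set almost surely in every variationally stable game. With estimated probabilities or unbounded noise, they obtain convergence in probability.

Real channels drift, fail in bursts and may be jammed. This raises the question we answer here: under which assumptions on the loss does *any* learning rule achieve the conclusion of that theorem?

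### 1.1 Related Work

Three lines of work bear on this question.

**First**, the class of games has been widened under random updates. Hsieh et al. [9] treat non-strict variational stability without constraints, under a noise model that covers randomized player updates. Nguyen-Trung et al. [14] analyze randomized block updates under a weak Minty condition. Tamizholi et al. [17] give last-iterate rates in cocoercive games with independent, reweighted updates. Gao and Pavel [6] obtain convergence to interior, non-strictly stable equilibria under noise, without loss. These results do not cover adversarial outages.

**Second**, results for adversarial schedules typically assume that the time between updates is bounded. Examples are [18], for quasidominant games, and [21], for aggregative games. Unbounded *delays* have been studied [4, 8], but a delayed message eventually arrives and a lost one does not.

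**Third**, the closest impossibility theorems restrict the rule or allow general games. Hart and Mas-Colell [7] consider stationary memoryless dynamics, and Babichenko [1] considers general finite games. Jaggard et al. [10] consider asynchronous dynamics with bounded recall and several equilibria. The counterexamples in [18] concern gradient play. We know of no earlier characterization of the losses under which equilibrium can be learned.

### 1.2 Our Contributions

Our main result is such a characterization (Theorem 5.3). It has two halves.

The positive half (Theorem 4.3) gives almost sure convergence under a condition on the realized outages alone. The condition holds in the setting of [20], with the same step sizes and no knowledge of the $p_i$. It holds for every stationary loss process with step size $1/n$. With suitable step sizes, it holds for any given loss process that informs every agent infinitely often. We also remove strictness from variational stability, allow unbounded noise, and obtain convergence to a point.

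The negative half (Theorem 5.2) shows that when no choice of step sizes makes our algorithm work for a class of losses, no other rule works either. The proof uses a *silent witness*. This is a third agent who has not yet received feedback, so that its reward can still be chosen to explain everything the others have seen.

Several ingredients are borrowed. Spending skipped step sizes at the next update comes from asynchronous optimization with bounded gaps [15, 19]. The moving anchor is the heavy anchor of Gadjov and Pavel [5]; see also [6]. We use the perturbed Lyapunov function method [12], a probabilistic form of the locking sequences of Blum and Blum [3], and Talagrand's description of meager filters [16].

## 2 Problem setup

### 2.1 Rewards

Agent $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal A_i\subset\mathbb R^{d_i}$ and a continuous reward $r_i$ on $\mathcal A=\prod_i\mathcal A_i$. As in [20], the field $v=(v_i)$, with $v_i=\nabla_{a_i}r_i$, is Lipschitz. Write $\Pi$ and $\Pi_i$ for projection onto $\mathcal A$ and $\mathcal A_i$. The *residual* and the set of *first-order equilibria* are

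$$R(a)=\|\Pi(a+v(a))-a\|,\qquad \mathcal A^\circ=\{a\in\mathcal A:R(a)=0\}.$$

Equivalently, $a\in\mathcal A^\circ$ when $\langle v(a),a'-a\rangle\le0$ for all $a'\in\mathcal A$. This set is compact, and nonempty by Brouwer's theorem. It contains the Nash set, and equals it when each $r_i$ is concave in $a_i$.

### 2.2 Feedback Loss

In round $n\ge1$ the agents play $X^n$. If $I_i^n=1$, agent $i$ receives $v_i(X^n)+\xi_i^n$. If $I_i^n=0$, it receives nothing. Its *reception set* is $S_i=\{n:I_i^n=1\}$.

We assume there is a filtration $(\mathcal F_n)$ for which $X^n$ and $I^n$ are $\mathcal F_n$-measurable, $\xi^n$ is $\mathcal F_{n+1}$-measurable, and

$$\mathbb E[\xi^n\mid\mathcal F_n]=0,\qquad \mathbb E[\|\xi^n\|^2\mid\mathcal F_n]\le\sigma^2 .$$

Thus the losses may be chosen by an adversary who sees the past and the current actions, but not the current noise. Gradients are *exact* if $\xi\equiv0$.

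### 2.3 Weakly Stable Games

Fix weights $\lambda_i>0$.

**Definition 2.1.** A point $a^*\in\mathcal A$ is a *Minty point* if $\sum_i\lambda_i\langle v_i(a),a_i-a_i^*\rangle\le0$ for all $a\in\mathcal A$. The game is *weakly stable* if every point of $\mathcal A^\circ$ is a Minty point.

From now on we absorb $\lambda_i$ into the inner product on $\mathbb R^{d_i}$. This does not change the projections, so the agents need not know the weights.

Integrating along a unilateral deviation shows that every Minty point is a Nash equilibrium. Hence $\mathcal A^\circ$ is the Nash set in a weakly stable game.

*Remark 1.* Variational stability in [20] requires every Nash equilibrium to be a Minty point with unit weights, with equality only when $a$ is Nash. Every $a\in\mathcal A^\circ$ gives equality, so these games are weakly stable. All monotone games are weakly stable too, including bilinear zero-sum games. A game is *strongly monotone* if $\langle v(a)-v(a'),a-a'\rangle\le-\mu\|a-a'\|^2$ for some $\mu>0$, with unit weights. Such a game has a unique equilibrium and is variationally stable.

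## 3 Algorithm and energy function

### 3.1 Catch-up Online Gradient Descent

As in [20], the agents share deterministic step sizes $\gamma_n>0$ with $\sum_n\gamma_n=\infty$. An uninformed agent saves its step size and spends the savings at its next reception. Each agent also keeps an anchor $Z_i$, which damps rotation.

**Algorithm 1 (COGD).** Agent $i$ starts from any $X_i^1,Z_i^1\in\mathcal A_i$ and $U_i^1=0$. In round $n$ it plays $X_i^n$ and sets

$$
\begin{aligned}
W_i^n&=U_i^n+\gamma_n,\qquad w_i^n=I_i^nW_i^n,\qquad U_i^{n+1}=W_i^n-w_i^n,\\
X_i^{n+1}&=\Pi_i\big(X_i^n+w_i^n(v_i(X^n)+\xi_i^n+Z_i^n-X_i^n)\big),\\
Z_i^{n+1}&=\Pi_i\big(Z_i^n+w_i^n(X_i^n-Z_i^n)\big).
\end{aligned}
$$

Write $Y^n=(X^n,Z^n)$. Let $\bar U_n,\bar W_n,\bar w_n$ be the sums over $i$ of $U_i^n,W_i^n,w_i^n$, and put $e_n=\bar W_n\bar w_n$.

If $S_i=\{s_1<s_2<\cdots\}$ and $s_0=0$, the intervals $(s_{j-1},s_j]$ are the *spells* of agent $i$. A finite $S_i$ leaves a last, infinite spell. The loss enters our bounds through

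$$Q_T=\sum_{i=1}^N\ \sum_{J\text{ a spell of }i}\Big(\sum_{n\in J,\ n\le T}\gamma_n\Big)^2,\qquad Q=\lim_{T\to\infty}Q_T .$$

### 3.2 Energy Function

Suppose that $a^*$ is a Minty point. Let $L$ be the Lipschitz constant of $v$. Constants $C$ depend only on the game, the weights and $\sigma$.

**Definition 3.1.** For $y=(x,z)\in\mathcal A^2$ and $a\in\mathcal A$, put $b(z)=\Pi(z+v(z))$ and

$$H_a(y)=\tfrac12\|x-a\|^2+\tfrac12\|z-a\|^2,\qquad \Phi(y)=\tfrac12\|x-b(z)\|^2-\tfrac12\|z-b(z)\|^2 .$$

With $\kappa=\frac12(L+3)^2+L+N(1+L)$, the *energy* and the *dissipation* are

$$\Psi=2\Phi+(2\kappa+1)H_{a^*},\qquad D(y)=\|x-z\|^2+R(z)^2 .$$

The energy can rise when only some agents move. The next lemma corrects for this by crediting each agent with the step it has saved.

**Lemma 3.2.** *Let $(V,D_V)$ be $(\Psi,D)$, or $(H_a,0)$ for a Minty point $a$. There are $\mathcal F_n$-measurable $\tilde V_n$ and $\zeta_n$ with $|\tilde V_n-V(Y^n)|\le C\bar U_n$ and $\|\zeta_n\|\le C\bar w_n$ such that*

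$$\tilde V_{n+1}\le\tilde V_n-\gamma_nD_V(Y^n)+\langle\zeta_n,\xi^n\rangle+Ce_n(1+\|\xi^n\|^2).\tag{3.1}$$

*Moreover, $\sum_{n\le T}e_n\le2NQ_T$.*

## 4 Almost sure convergence to Nash equilibria

Throughout this section the game has a Minty point. The argument has three steps, and all proofs are in the appendix.

### 4.1 Controlling the Total Dissipation

**Lemma 4.1.** *We have $\mathbb E\sum_{n\le T}\gamma_nD(Y^n)\le C(1+\mathbb EQ_T)$. Almost surely on $\{Q<\infty\}$, the sum $\sum_n\gamma_nD(Y^n)$ is finite and $H_a(Y^n)$ converges for every Minty point $a$.*

### 4.2 Bounding the Displacement

A finite sum still allows brief excursions. The next lemma excludes them.

**Lemma 4.2.** *Almost surely on $\{Q<\infty\}$, there is a sequence $\varepsilon_m\to0$ such that $\|Y^n-Y^m\|\le C\sum_{k=m}^{n-1}\gamma_k+\varepsilon_m$ for all $n\ge m$.*

### 4.3 Main Convergence Result

**Theorem 4.3.** *Let all agents run COGD in a game with a Minty point, under any loss process.*

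1. *For every $T$, $\ \mathbb E\sum_{n\le T}\gamma_nR(X^n)^2\le C(1+\mathbb EQ_T)$.*
2. *Almost surely on $\{Q<\infty\}$, $\operatorname{dist}(X^n,\mathcal A^\circ)\to0$. If the game is weakly stable, then almost surely on this event $X^n$ converges to a Nash equilibrium.*
3. *If the game is weakly stable and gradients are exact, then $\operatorname{dist}(X^n,\mathcal A^\circ)\to0$ whenever $\bar W_n\to0$.*

**Corollary 4.4.** *In each of the following cases $Q<\infty$ almost surely, whatever the dependence between agents.*

1. *$\sum_n\gamma_n^2<\infty$, and $\mathbb P(I_i^n=1\mid I_i^1,\dots,I_i^{n-1})\ge p$ for all $i,n$ and some unknown $p>0$. Under this condition on the losses, $\mathbb EQ_T\le\frac{2N}p\sum_{n\le T}\gamma_n^2$ for any step sizes.*
2. *$\gamma_n=1/n$, and each $(I_i^n)_n$ is stationary with $S_i\ne\emptyset$ almost surely.*
3. *$B_1,B_2,\dots$ partition $\mathbb N$ into consecutive finite intervals, almost surely each $S_i$ meets all but finitely many of them, and $\gamma_n=1/(k|B_k|)$ for $n\in B_k$.*
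4. *The losses have any fixed law under which every $S_i$ is almost surely infinite, and $(\gamma_n)$ is chosen suitably for that law.*

*Remark 2.* Case 1 contains the setting of the main theorem of [20]. It also gives almost sure convergence for unknown probabilities and for unbounded noise of bounded variance, where [20] obtains convergence in probability.

Part 3 of the theorem permits $\gamma_n=n^{-1/2}$ whenever a spell starting in round $n$ has length $o(\sqrt n)$. Under the losses of case 1, these lengths are almost surely $O(\log n)$ by Borel–Cantelli. Convergence is therefore compatible with regret of optimal order in $T$.

**Proposition 4.5.** *Let one agent run COGD with $\gamma_n=n^{-1/2}$ against a fixed sequence of differentiable concave rewards with uniformly bounded gradients. If exact gradients arrive independently with an unknown probability $p>0$, its expected regret over all $T$ rounds is $O(\sqrt T)$.*

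## 5 Extension: Which Losses Can Be Tolerated

In case 4 the step sizes depend on the law of the losses. We now determine which families of losses a single rule can handle. Identify subsets of $\mathbb N$ with points of $\{0,1\}^{\mathbb N}$.

**Definition 5.1.** A *loss class* is a nonempty Borel family $\mathcal L$ of infinite subsets of $\mathbb N$ that is closed under supersets and finite modifications. An *envelope* for $\mathcal L$ is a partition of $\mathbb N$ into finite intervals such that each $S\in\mathcal L$ meets all but finitely many of them.

A loss class is thus an asymptotic guarantee about one agent's feedback that extra feedback cannot violate. Every loss class contains the cofinite sets.

A *learning rule* specifies the action of agent $i$ in round $n$ as a measurable function of a random seed and of the pairs (round, gradient) that $i$ has received so far. The seed may be shared. The rule may depend on $i$, $n$, $N$, the action sets and the loss classes, but not on the rewards. We impose no condition on memory, computation or regret.

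**Theorem 5.2.** *Let $N\ge3$, and let $\mathcal L_1,\mathcal L_2$ be loss classes that have no envelope. For every learning rule there are a strongly monotone game on $[0,1]^N$ and deterministic reception sets, with $S_1\in\mathcal L_1$, $S_2\in\mathcal L_2$ and $S_3,\dots,S_N$ cofinite, for which play with exact gradients fails with positive probability to converge to the Nash equilibrium.*

**Theorem 5.3 (Characterization).** *For $N\ge3$ and a loss class $\mathcal L$, the following are equivalent.*

1. *Some learning rule converges almost surely to equilibrium in every strongly monotone game on $[0,1]^N$, with exact gradients, for all deterministic $S_1,\dots,S_N\in\mathcal L$.*
2. *$\mathcal L$ has an envelope.*
3. *For some step sizes depending only on $\mathcal L$, COGD converges almost surely to a Nash equilibrium in every weakly stable game, for all noise and loss processes of Section 2.2 with $S_1,\dots,S_N\in\mathcal L$ almost surely.*

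*Proof.* Theorem 5.2 gives $1\Rightarrow2$. Theorem 4.3 and case 3 of Corollary 4.4 give $2\Rightarrow3$. Since COGD is a learning rule, $3\Rightarrow1$. ∎

*Remark 3.* Variationally stable games lie between the classes in statements 1 and 3, so the same criterion holds for them. The sets of positive lower density have an envelope, with blocks $(k!,(k+1)!]$. The sets of upper density one have none, because deleting a sufficiently sparse sequence of blocks from $\mathbb N$ leaves such a set. In particular, no rule works under the sole promise that feedback arrives infinitely often.

Theorem 5.2 needs two agents whose classes lack an envelope. One is not enough.

**Proposition 5.4.** *If at most one of the loss classes $\mathcal L_1,\dots,\mathcal L_N$ lacks an envelope, then some deterministic rule converges to equilibrium in every strongly monotone game, with exact gradients, whenever $S_i\in\mathcal L_i$ for all $i$.*

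For strongly monotone games with exact gradients and $N\ge3$, this settles agent-specific loss classes as well.

## 6 Concluding remarks

Whether equilibrium can be learned under a loss class depends only on the existence of an envelope. Within the range covered by Theorem 5.3, noise, adaptivity of the adversary and the strength of the stability assumption make no difference.

Theorem 5.2 uses a third agent, and its games have no common bound on their condition numbers. We leave open the case of two agents and the case of rules that are given such a bound. Our finite-time estimate concerns the averaged residual. We do not claim to improve the rates known for independent updates [9, 14, 17].

---

# Appendix

## A Auxiliary results

We use three standard facts.

**Lemma A.1** ([2]). *The projection $\Pi$ onto a closed convex set is nonexpansive, and $\langle u-\Pi u,x-\Pi u\rangle\le0$ for every $x$ in the set.*

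**Lemma A.2** ([13]). *A square-integrable martingale converges almost surely on the event that its conditional increment variances have finite sum. A series of nonnegative integrable adapted terms converges almost surely on the event that their conditional means given the past have finite sum.*

**Lemma A.3** (topological zero-one law, [11, §8]). *A Borel subset of $\{0,1\}^{\mathbb N}$ that is invariant under finite modifications is meager or comeager.*

## B Algorithm and energy function

**Proof of Lemma 3.2.** Drop the index $n$, write $+$ for $n+1$, and put $d=x-z$, evaluated at the current state.

*Step 1: one update.* For every $c\in\mathcal A$, nonexpansiveness gives

$$\tfrac12\|X_i^+-c_i\|^2-\tfrac12\|X_i-c_i\|^2\le w_i\langle v_i(X)-d_i+\xi_i,X_i-c_i\rangle+Cw_i^2(1+\|\xi\|^2),\tag{B.1}$$

$$\|Z^+-Z\|\le\bar w\|d\|,\qquad\|Y^+-Y\|\le C\bar w(1+\|\xi\|).\tag{B.2}$$

If $w_i\le1$, then $Z_i^+=Z_i+w_id_i$ by convexity. If $w_i>1$, these two points differ by at most $2w_i\|d_i\|\le Cw_i^2$. In both cases,

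$$\Big|\tfrac12\|Z_i^+-c_i\|^2-\tfrac12\|Z_i-c_i\|^2-w_i\langle d_i,Z_i-c_i\rangle\Big|\le Cw_i^2.\tag{B.3}$$

We claim that for $V\in\{H_a,\Phi\}$ there are bounded Lipschitz functions $h_i^V$ on $\mathcal A^2$ and an $\mathcal F_n$-measurable $\zeta$, with $\|\zeta\|\le C\bar w$, such that

$$V(Y^+)-V(Y)\le\sum_iw_ih_i^V(Y)+\langle\zeta,\xi\rangle+C\bar w^2(1+\|\xi\|^2).\tag{B.4}$$

For $H_a$, add (B.1) and (B.3) with $c=a$. This gives $\zeta_i=w_i(X_i-a_i)$ and

$$h_i^{H_a}(y)=\langle v_i(x),x_i-a_i\rangle-\|d_i\|^2 .$$

For $\Phi$, take the difference of the two estimates with $c=b(Z)$. Replacing $b(Z)$ by $b(Z^+)$ at the new state adds the term

$$\langle X^+-Z^+,\,b(Z)-b(Z^+)\rangle\le(1+L)\bar w\|d\|^2+C\bar w^2(1+\|\xi\|).$$

Here we used (B.2) and the fact that $b$ is $(1+L)$-Lipschitz. So (B.4) holds with $\zeta_i=w_i(X_i-b_i(Z))$ and

$$h_i^\Phi(y)=\langle v_i(x)-d_i,x_i-b_i(z)\rangle-\langle d_i,z_i-b_i(z)\rangle+(1+L)\|d\|^2 .$$

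Taking a positive combination gives (B.4) for $\Psi$.

*Step 2: the total drift.* If $a$ is a Minty point, then $\sum_ih_i^{H_a}\le-\|d\|^2$.

Put $u=b(z)-z$, so that $\|u\|=R(z)$ and $x-b(z)=d-u$. Lemma A.1 gives $\langle v(z),d-u\rangle\le\langle u,d-u\rangle$. Also $\|v(x)-v(z)\|\le L\|d\|$. Therefore

$$\sum_ih_i^\Phi\le-\|u\|^2+(L+3)\|d\|\|u\|+(L+N(1+L))\|d\|^2\le-\tfrac12\|u\|^2+\kappa\|d\|^2 .$$

Hence $\sum_ih_i^V\le-D_V$ in both cases of the lemma.

*Step 3: the correction.* Define $\tilde V_n=V(Y^n)+\sum_iU_i^nh_i^V(Y^n)$. Since $U_i^+-U_i=\gamma_n-w_i$,

$$U_i^+h_i^V(Y^+)-U_ih_i^V(Y)=(\gamma_n-w_i)h_i^V(Y)+U_i^+\big(h_i^V(Y^+)-h_i^V(Y)\big).$$

By (B.2), the last term is at most $C\bar W\bar w(1+\|\xi\|)$. Sum over $i$ and add (B.4). The terms $w_ih_i^V(Y)$ cancel, and $\bar w^2\le e_n$. Step 2 now gives (3.1).

*Step 4: the error sum.* Truncate all spells at $T$. Write $\gamma(J)=\sum_{n\in J}\gamma_n$, and let $Q_{T,i}$ be the contribution of agent $i$ to $Q_T$.

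Fix agents $i,j$ and a spell $J$ of $i$. Let $\omega_J$ be the step of $j$ at its first reception in $J$, or $0$ if there is none. Later steps of $j$ in $J$ spend only step sizes from $J$. Hence

$$\sum_{n\in J}W_i^nw_j^n\le\gamma(J)\big(\gamma(J)+\omega_J\big)\le\tfrac32\gamma(J)^2+\tfrac12\omega_J^2 .$$

The nonzero $\omega_J$ come from distinct spells of $j$. So $\sum_{n\le T}W_i^nw_j^n\le\frac32Q_{T,i}+\frac12Q_{T,j}$. Summing over $i$ and $j$ finishes the proof. ∎

## C Almost sure convergence to Nash equilibria

**Proof of Lemma 4.1.** Each $W_i^n$ is at most $\sum_{k\le n}\gamma_k$, so all terms of (3.1) are integrable. Sum (3.1) for $V=\Psi$ and take expectations. Since $\Psi$ is bounded and $\bar U_{T+1}\le\sqrt{NQ_T}$, the first claim follows.

On $\{Q<\infty\}$ we have $\sum_n\bar w_n^2\le\sum_ne_n<\infty$ and $\bar W_n\to0$. By Lemma A.2, the series $\sum_n\langle\zeta_n,\xi^n\rangle$ and $\sum_ne_n(1+\|\xi^n\|^2)$ converge almost surely on this event. So $\tilde V_n+\sum_{k<n}\gamma_kD_V(Y^k)$ is the sum of a nonincreasing sequence and a convergent one. It is bounded below, so it converges. Thus $\sum_k\gamma_kD_V(Y^k)<\infty$ and $V(Y^n)$ converges.

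Apply this to $\Psi$, and to $H_a$ for $a$ in a countable dense set of Minty points. Since $H_a(y)$ is Lipschitz in $a$, uniformly in $y$, convergence extends to all Minty points. ∎

**Proof of Lemma 4.2.** The update of $U_i$ gives

$$\sum_{k=m}^{n-1}\bar w_k\le\bar U_m+N\sum_{k=m}^{n-1}\gamma_k.\tag{C.1}$$

By Lemma A.2, $\sum_k\bar w_k\big(\|\xi^k\|-\mathbb E[\|\xi^k\|\mid\mathcal F_k]\big)$ converges almost surely on $\{Q<\infty\}$. Now sum (B.2), using $\mathbb E[\|\xi^k\|\mid\mathcal F_k]\le\sigma$ and $\bar U_m\to0$. ∎

**Proof of Theorem 4.3.** *Part 1.* Since $R$ is Lipschitz, $R(x)^2\le CD(x,z)$. Apply Lemma 4.1.

*Part 2.* Fix an outcome on which the conclusions of Lemmas 4.1 and 4.2 hold. Suppose $D(Y^m)\ge2\varepsilon>0$ for infinitely many $m$. The function $D$ is Lipschitz. By Lemma 4.2 there is $\eta>0$ such that, for all large such $m$, we have $D(Y^n)\ge\varepsilon$ whenever $n\ge m$ and $\sum_{k=m}^{n-1}\gamma_k\le\eta$. Then $\sum_{n\ge m}\gamma_nD(Y^n)\ge\varepsilon\eta$ for infinitely many $m$, contradicting Lemma 4.1.

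So $D(Y^n)\to0$, and every cluster point of $(Y^n)$ has the form $(a,a)$ with $a\in\mathcal A^\circ$. In a weakly stable game such an $a$ is a Minty point. Then $H_a(Y^n)$ converges, and its limit must be $0$.

*Part 3.* Fix $\varepsilon>0$. By compactness there is $\eta>0$ such that $D(y)<\eta$ implies $\min_{a\in\mathcal A^\circ}H_a(y)<\varepsilon$. Let $\tau=(1+\max\Psi-\min\Psi)/\eta$.

Since $\gamma_n\le\bar W_n\to0$, every large $n$ has an $m<n$ with $\tau\le\sum_{k=m}^{n-1}\gamma_k\le\tau+1$, and $m\to\infty$ with $n$. By (C.1), $\sum_{k=m}^{n-1}e_k\to0$. Summing (3.1) for $\Psi$ gives

$$\sum_{k=m}^{n-1}\gamma_kD(Y^k)\le\max\Psi-\min\Psi+o(1).$$

So for large $n$ some $k\in[m,n)$ has $D(Y^k)<\eta$, and hence $H_a(Y^k)<\varepsilon$ for some $a\in\mathcal A^\circ$. Summing (3.1) for $H_a$ from $k$ to $n-1$ gives $H_a(Y^n)\le\varepsilon+o(1)$, with an error uniform in $a$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

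**Proof of Corollary 4.4.** *Case 1.* Rounds $k<l$ lie in the same spell only if rounds $k,\dots,l-1$ are all lost. Using $\gamma_k\gamma_l\le(\gamma_k^2+\gamma_l^2)/2$,

$$\mathbb EQ_T\le N\sum_{k,l\le T}\gamma_k\gamma_l(1-p)^{|k-l|}\le\frac{2N}p\sum_{k\le T}\gamma_k^2 .$$

*Case 2.* Fix $i$. Let $\tau_k$ be the time from $k$ to the next reception if $k\in S_i$, and $0$ otherwise. These variables are identically distributed. By stationarity, for $0\le j<M$, $\mathbb P(\tau_1>j)$ is the probability that the last reception in $[1,M]$ occurs at $M-j$. These events are disjoint, so $\mathbb E\tau_1\le1$. Consequently

$$\sum_k\mathbb P(\tau_k>k)\le1,\qquad\sum_kk^{-2}\,\mathbb E\big[\tau_k^2\mathbf 1_{\{\tau_k\le k\}}\big]\le2\,\mathbb E\tau_1\le2 .$$

Hence $\sum_k(\tau_k/k)^2<\infty$ almost surely. The first spell is finite, and the spell $J$ that follows a reception at $k$ has $\gamma(J)\le\tau_k/k$.

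*Case 3.* We have $\sum_n\gamma_n=\sum_k1/k=\infty$. All spells are finite. For large $k$, the spells of an agent that start in $B_k$ lie in $B_k\cup B_{k+1}$. Together they contribute at most $(2/k)^2$ to $Q$.

*Case 4.* Choose the blocks in turn, so long that some $S_i$ misses $B_k$ with probability at most $2^{-k}$. Apply Borel–Cantelli and case 3. ∎

**Proof of Proposition 4.5.** Here constants may depend on $p$, the gradient bound and the action set. Let $u_n$ be the rewards, fix a comparator $a$, and put

$$\ell_n(x,z)=u_n(a)-u_n(x)+\tfrac12\|x-z\|^2 .$$

These functions are convex, uniformly bounded and uniformly Lipschitz, and they vanish at $(a,a)$. The regret against $a$ is at most $\sum_{n\le T}\ell_n(Y^n)$. COGD is projected gradient descent on $\ell_n$ with step $w^n$, so

$$2w^n\ell_n(Y^n)\le\|Y^n-(a,a)\|^2-\|Y^{n+1}-(a,a)\|^2+C(w^n)^2 .$$

Dividing by $\gamma_n$ and summing by parts gives

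$$\sum_{n\le T}\frac{w^n}{\gamma_n}\ell_n(Y^n)\le\frac C{\gamma_T}+C\sum_{n\le T}\frac{(w^n)^2}{\gamma_n}.\tag{C.2}$$

Fix $n$ and let $q=1-p$. For $0\le j<n$, let $E_j$ be the event that round $n$ is received and the preceding $j$ rounds are lost. Then $w^n=\sum_j\gamma_{n-j}\mathbf 1_{E_j}$. The event $E_j$ has probability $pq^j$, is independent of $Y^{n-j}$, and forces $Y^n=Y^{n-j}$. Thus

$$\mathbb E\Big[\frac{w^n}{\gamma_n}\ell_n(Y^n)\Big]=\sum_{j<n}pq^j\,\frac{\gamma_{n-j}}{\gamma_n}\,\mathbb E\ell_n(Y^{n-j}).\tag{C.3}$$

We have $1\le\gamma_{n-j}/\gamma_n\le n/(n-j)\le1+\min\{j,\ j(1+j)/n\}$. Minkowski's inequality then gives $\mathbb E(w^n)^2\le C\gamma_n^2$, and hence $\mathbb E\|Y^n-Y^{n-j}\|\le Cj(1+j)\gamma_n$. So (C.3) differs from $\mathbb E\ell_n(Y^n)$ by at most $C(\gamma_n+q^n)$. Taking expectations in (C.2) completes the proof. ∎

## D Which losses can be tolerated

A *prefix* $\pi$ of length $m$ specifies a reception set on $[1,m]$. Let $[\pi]$ be the set of all its extensions, including the one with no later receptions.

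### D.1 Two category lemmas

The first lemma is Talagrand's argument [16].

**Lemma D.1.** *A loss class with no envelope is comeager.*

*Proof.* By Lemma A.3, it suffices to show that a meager loss class $\mathcal L$ has an envelope. Write $\mathcal L\subset\bigcup_kK_k$, with the $K_k$ increasing, closed and nowhere dense.

Choose consecutive intervals $B_k$ and sets $J_k\subset B_k$ such that $S\cap B_k=J_k$ implies $S\notin K_k$. To do so, go through the finitely many prefixes that can precede $B_k$. For each in turn, lengthen the pattern on $B_k$ until the resulting cylinder avoids $K_k$.

Suppose $S\in\mathcal L$ misses infinitely many $B_k$. Adding $J_k$ for each such $k$ gives a member of $\mathcal L$ outside infinitely many of the $K_k$, hence outside all of them. This is a contradiction. ∎

**Lemma D.2 (Locking).** *Let $\mathcal L$ be comeager, $O$ dense and open, $\pi$ a prefix, $\Omega'$ an event and $\delta>0$. Let $c^n(S)$ be random variables that depend on $S$ only through $S\cap[1,n)$. Suppose that for each $S\in\mathcal L\cap[\pi]$, $c^n(S)\to\beta$ almost surely on $\Omega'$. Then $\pi$ has a proper extension $\pi'$, of some length $m$, with $[\pi']\subset O$ and*

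$$\mathbb P\Big(\Omega'\cap\big\{\exists n>m:\ |c^n(S)-\beta|>\tfrac16\big\}\Big)\le\delta\qquad\text{for every }S\in[\pi'].$$

*Proof.* Let $K_m$ be the set of $S\in[\pi]$ that satisfy this probability bound. Any violation is witnessed by finitely many rounds, so $K_m$ is closed. The sets $K_m$ increase and cover the nonmeager set $\mathcal L\cap[\pi]$. Hence some $K_l$ contains a cylinder. Extend its prefix until it is longer than both $l$ and $\pi$ and its cylinder lies in $O$. ∎

### D.2 The games

Let $\theta,\rho\in(0,\frac12)$, and use the coordinates $c_1=a_1$ and $c_2=(a_2-\theta)/\rho$. Agents $1$ and $2$ have rewards $r_i=-\frac12(c_i-t_i)^2$, where the *target* $t_i$ depends only on the other agents' actions. Unless stated otherwise, $r_j=-\frac12a_j^2$ for $j\ge3$. Define

$$g(s)=\min\big\{1,\max\{0,\tfrac32(s-\tfrac16)\}\big\},\qquad f(s)=\begin{cases}1-g(s),&s\ge-1,\\ \max\{0,(s+5)/4\},&s\le-1.\end{cases}$$

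The *cycling game* $G$ has $t_1=f(c_2)$ and $t_2=g(c_1)$.

Now let $\beta\in\{0,1\}$ and $\theta',\rho'\in(0,\frac12)$. Let $\chi:[0,1]\to[0,1]$ be $(1/\rho')$-Lipschitz, equal to $1$ within distance $\rho'$ of $\theta'$, and equal to $0$ at distance $2\rho'$ or more. The *witness game* $G'$ has

$$t_1=(1-\chi(a_3))f(c_2)+\chi(a_3)\beta,\qquad t_2=(1-\chi(a_3))g(c_1)+\chi(a_3)\beta,\qquad r_3=-\frac{9(a_3-\theta')^2}{2\rho'^2}.$$

Both games have Lipschitz gradient fields.

**Lemma D.3.** *Both games are strongly monotone. The equilibrium of $G'$ has $a_3=\theta'$ and $c_1=c_2=\beta$.*

*Proof.* Let $\Delta$ denote the difference between two profiles. Agents $1$ and $2$ contribute $\sum_{i\le2}(\Delta t_i-\Delta c_i)\Delta c_i$ to $\langle\Delta v,\Delta a\rangle$.

Difference quotients of $f$ lie in $[-\frac32,\frac14]$, and those of $g$ lie in $[0,\frac32]$. The sum of one of each has absolute value at most $\frac74$. So in $G$, and in $G'$ with $a_3$ fixed, the contribution is at most

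$$-\Delta c_1^2-\Delta c_2^2+\tfrac74|\Delta c_1\Delta c_2|\le-\tfrac18(\Delta c_1^2+\Delta c_2^2).$$

This settles $G$. In $G'$, changing $a_3$ moves each target by at most $|\Delta a_3|/\rho'$. This adds at most

$$(|\Delta c_1|+|\Delta c_2|)\,|\Delta a_3|/\rho'\le\tfrac1{16}(\Delta c_1^2+\Delta c_2^2)+8\,\Delta a_3^2/\rho'^2,$$

while agent $3$ contributes $-9\,\Delta a_3^2/\rho'^2$. So $G'$ is strongly monotone. Finally, $\theta'$ is the dominant action of agent $3$, and at that action both targets equal $\beta$, which both agents can attain. ∎

### D.3 Proof of Theorem 5.2

Suppose that a rule converges almost surely for all games and reception sets allowed in the theorem. We construct reception sets on which it cycles in $G$. By Lemma D.1, for $i=1,2$ there are decreasing dense open sets $O_{i,k}$ with $\bigcap_kO_{i,k}\subset\mathcal L_i$. Put $\delta_k=2^{-k}/10$.

We use the following observation twice.

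> **(Avoidance)** Given finitely many real random variables and $\delta>0$, there are $\theta,\rho\in(0,\frac12)$ such that, with probability at least $1-\delta$, all of them are at distance at least $5\rho$ from $\theta$.

Indeed, choose a $\theta$ that is not an atom of any of them, and then take $\rho$ small.

**Scripts and phases.** A *script* for agent $1$ or $2$ is a reception set in which each reception is labelled with a target. Feeding the corresponding gradients to the rule produces a *scripted trajectory* for that agent. For a given script, this trajectory depends only on the seed.

We build deterministic scripts in phases $(m_{k-1},m_k]$, with $m_0=0$. Let $i_k=1$ for odd $k$ and $i_k=2$ for even $k$. In phase $k$, agent $i_k$ is the only one of the two that receives feedback, and all its labels are $\beta_k$, where

$$(\beta_1,\beta_2,\dots)=(0,0,1,1,0,0,1,1,\dots).$$

The definitions of $f$ and $g$ give the following property of $G$:

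$$|c_2|\ge5\ \Rightarrow\ t_1=\beta_1,\qquad |c_{i_k}-\beta_k|\le\tfrac16\ \Rightarrow\ t_{i_{k+1}}=\beta_{k+1}.\tag{D.1}$$

Define the following events on the seed space.

- $\Lambda_0$: agent $2$, given no feedback, has $|c_2^n|\ge5$ for all $n\le m_1$.
- $\Lambda_k$, for $k\ge1$: agent $i_k$, given its script up to $m_k$ and nothing afterwards, has $|c_{i_k}^n-\beta_k|\le\frac16$ for all $n>m_k$.

Put $\Omega_k=\Lambda_0\cap\dots\cap\Lambda_k$. Then:

> **(Consistency)** On $\Omega_k$, if $G$ is played with reception sets that agree with the scripts up to $m_k$, then agents $1$ and $2$ receive exactly their scripted gradients up to round $m_k$.

This follows by induction on the round. During phase $j\le k$, the inactive agent has received its script up to $m_{j-1}$ and nothing since. So $\Lambda_{j-1}$ applies to it, and by (D.1) the active agent's target is $\beta_j$.

We now construct the phases so that $\mathbb P(\Omega_k)\ge1-3\sum_{j\le k}\delta_j$, and so that every extension of agent $i_k$'s prefix of length $m_k$ lies in $O_{i_k,k}$.

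**The first phase.** Consider the game in which $r_j=-\frac12a_j^2$ for all $j$. There agent $1$ always has target $0$. By hypothesis it converges to $0$ almost surely for every $S_1\in\mathcal L_1$. Lemma D.2, with $O=O_{1,1}$ and $\delta=\delta_1$, supplies phase $1$ with $\mathbb P(\Lambda_1)\ge1-\delta_1$.

Next apply Avoidance to the actions that agent $2$ takes in rounds $1,\dots,m_1$ without feedback. Neither these actions nor phase $1$ depend on $\theta$ or $\rho$. This fixes $\theta$ and $\rho$, and hence $G$, with $\mathbb P(\Lambda_0)\ge1-\delta_1$.

**The inductive step.** Suppose phases $1,\dots,k$ are built. Write $i=i_{k+1}$, $\beta=\beta_{k+1}$ and $\delta=\delta_{k+1}$.

Apply Avoidance to the actions that agent $3$ takes in rounds $1,\dots,m_k$ without feedback, and call the resulting parameters $\theta',\rho'$. Consider the corresponding witness game $G'$, with $S_3=(m_k,\infty)$ and $S_j=\mathbb N$ for $j>3$. With probability at least $1-\delta$,

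$$\chi(a_3^n)=0\quad\text{for all }n\le m_k.\tag{D.2}$$

The gradient of agent $3$ depends only on its own action, so its trajectory does not depend on $S_1$ or $S_2$. By hypothesis and Lemma D.3, this trajectory converges to $\theta'$ almost surely. So there is a deterministic $m'\ge m_k$ such that, with probability at least $1-\delta$,

$$\chi(a_3^n)=1\quad\text{for all }n>m'.\tag{D.3}$$

Let $\Omega'$ be the part of $\Omega_k$ on which (D.2) and (D.3) hold. Let $\pi$ be agent $i$'s current prefix, followed by no receptions up to $m'$. For $S\in[\pi]$, let $c^n(S)$ be agent $i$'s scripted trajectory when all receptions after $m'$ are labelled $\beta$.

Fix $S\in\mathcal L_i\cap[\pi]$. Play $G'$ with $S_i=S$, and give agent $i_k$ its current prefix followed by full feedback. These reception sets are allowed in the theorem.

On $\Omega'$, (D.2) shows that agents $1$ and $2$ see the same gradients as in $G$ up to round $m_k$. By Consistency, these are the scripted ones. By (D.3), every later reception of agent $i$ has target $\beta$. So on $\Omega'$ its actual trajectory is $c^n(S)$. By hypothesis and Lemma D.3, $c^n(S)\to\beta$ almost surely on $\Omega'$.

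Apply Lemma D.2 with $O=O_{i,k+1}$, and let the resulting prefix define phase $k+1$. Its bound holds in particular for the extension with no further receptions. Hence $\mathbb P(\Omega'\setminus\Lambda_{k+1})\le\delta$, and $\mathbb P(\Omega_k\setminus\Omega_{k+1})\le3\delta$. This completes the induction.

**Conclusion.** For $i=1,2$, the resulting set $S_i$ lies in infinitely many of the decreasing sets $O_{i,k}$. Hence $S_i\in\mathcal L_i$. Play $G$ with these two sets and with full feedback for all other agents.

The event $\bigcap_k\Omega_k$ has probability at least $7/10$. On it, Consistency and $\Lambda_k$ give $|a_1^{m_k+1}-\beta_k|\le\frac16$ for every odd $k$. So the action of agent $1$ is at most $\frac16$ infinitely often and at least $\frac56$ infinitely often. This contradicts convergence in $G$. ∎

### D.4 Proof of Proposition 5.4

Single out one agent so that all the others have envelopes. Call its action $y$, and call the joint action of the others $x$. Choose intervals $B_k$ that each contain a block of every one of these envelopes. They form a common envelope for the $x$-agents.

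In the following rule, actions change only between blocks.

- After $B_k$, each $x$-agent takes a projected gradient step of size $1/k$, using its last gradient from $B_k$ if there is one.
- The $y$-agent holds its $j$-th action $y^j$ from some block $k_j$ on. It waits for a gradient in a block of index at least $jk_j$. After that block it takes a projected step of size $1/j$ with this gradient.

The reception set of the $y$-agent is infinite, so it updates infinitely often.

Let $(x^*,y^*)$ be the equilibrium, and let $\hat x(y)$ be the equilibrium of the $x$-agents when $y$ is fixed. For large $k$ all $x$-agents update after $B_k$. If $y$ is the action held during $B_k$, then

$$\|x^{k+1}-\hat x(y)\|^2\le\Big(1-\frac{2\mu}k+\frac{L^2}{k^2}\Big)\|x^k-\hat x(y)\|^2\le\Big(1-\frac\mu k\Big)\|x^k-\hat x(y)\|^2 .$$

So the $j$-th gradient used by the $y$-agent equals $v_y(\hat x(y^j),y^j)+O(j^{-\mu/2})$.

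Strong monotonicity gives

$$\langle v_x(x,y),x-x^*\rangle+\langle v_y(x,y),y-y^*\rangle\le-\mu\|x-x^*\|^2-\mu\|y-y^*\|^2.\tag{D.4}$$

At $x=\hat x(y)$ the first term is nonnegative. Therefore

$$\|y^{j+1}-y^*\|^2\le(1-2\mu/j)\|y^j-y^*\|^2+o(1/j),$$

which implies $y^j\to y^*$. The second term of (D.4) then tends to zero along the play. Hence $\|x^{k+1}-x^*\|^2\le(1-2\mu/k)\|x^k-x^*\|^2+o(1/k)$, and $x^k\to x^*$. ∎
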